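# Worst-Equilibrium Cell Association: One Local Bit per User Is Asymptotically Within a Factor e of Any Signaling Scheme

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how many selfish users a base station can draw away from WiFi by choosing what to tell them about the channel, when it cannot choose the equilibrium they play. Demands and channel gains are independent, the fading laws are arbitrary and may differ between users, and each user observes only his demand and his message. We identify an explicit quantity $U$, a minimum over sets of uninformed users, with two properties. No signaling scheme, however centralized, guarantees a load above $U$. One bit per user, computed from his own channel, guarantees a load of $(1-\varepsilon)U/e$. Both statements hold up to additive terms that are logarithmic in the capacity of the cell, for fixed $\varepsilon$ and WiFi rate. For sufficiently many identical users, a centralized scheme guarantees $(1-\varepsilon)U$ up to a squared logarithm, so $U$ is asymptotically the exact value. The factor $e$ cannot be improved, and no constant factor holds if the base station may choose the equilibrium. The bounds also apply to entry into a second-price auction.

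*Index Terms*—WLAN, 3G, association problem, misleading information, information design, Bayes-Nash equilibrium, equilibrium selection, strategic substitutes.

## I. INTRODUCTION

A terminal that chooses between a cellular network and a WiFi hot-spot relies on what the network tells it. Haddad, Sidi, Wiecek and Altman [1] observed that this gives the base station (BS) a means of control. In their game each user learns whether his channel exceeds a threshold, and the BS sets the thresholds so as to attract as many users as possible. They treat two users, and any number of identical users, under Rayleigh fading. They also point out that one signal may produce several equilibria, and they single out the aggregation of channel information as the central design question. We ask what load the BS can *guarantee*, over all equilibria, when it may use any signal at all, and how much of it survives when each signal depends on one channel only.

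This is a problem of information design [2], [3] under adversarial equilibrium selection [4]. Such problems are well understood when two actions are strategic complements [5], because there is then a smallest equilibrium. Interference makes the actions substitutes, and no smallest equilibrium need exist. For substitutes, full implementation has been obtained in nonatomic games with a concave potential [6]. That argument does not apply to a cell, where one strong user can silence all others. Algorithms for signaling in atomic congestion games are given in [7].

Local and centralized signals have been compared when receivers do not interact. A factor $1-1/e$ is known for multiple receivers with a binary state and a submodular objective [8], and for one customer facing independent locations [9]. A quadratic loss is tight for one receiver with an additive payoff [10]. In multi-agent contracts with submodular rewards, correlation is worth only a constant factor and contracts can be made robust to equilibrium selection [11], but there the principal can pay the agents. For obedient, identical terminals, channel-aware ALOHA attains $1/e$ of the throughput of a centralized scheduler [12].

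In this paper, we treat any number of heterogeneous users with independent channels. We define a benchmark $U$ and prove, up to the additive terms stated below, that: (i) no scheme guarantees more than $U$; (ii) one local bit per user guarantees nearly $U/e$; (iii) a centralized scheme guarantees nearly $U$ when users are identical and numerous; (iv) the factor $e$ is tight. The results are asymptotic, in the sense that they are informative when $U$ is large compared with the additive terms. To our knowledge, they are the first tight comparison of local and centralized signals, in the worst equilibrium, for a many-player game of strategic substitutes.

The ALOHA constant in (ii) is not a consequence of [12]. A user who is told to stay out may join anyway and jam those who were invited. Indeed, when the best equilibrium is used to evaluate a scheme, the gap between local and centralized signals is unbounded (Section V-B). Our main tool is an inequality showing that, for independent strategies, the potential of the game is concave up to a small error, even when some users are very strong.

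## II. SYSTEM MODEL

We use the model of [1], without its symmetry and Rayleigh assumptions. User $i\in N=\{1,\dots,n\}$ has a demand $b_i\in\{0,1\}$, with $\mathbb P(b_i=1)=\beta_i>0$, and a signal-to-noise ratio $h_i\ge0$, with $\mathbb E\log(1+h_i)<\infty$. These $2n$ variables are independent. User $i$ is *active* if $b_i=1$. Put $X_i=b_ih_i$. For $A\subseteq N$, write
$$X_A=\sum_{j\in A}X_j,\qquad Y_A=\max_{i\notin A}X_i,\qquad \beta(A)=\sum_{j\in A}\beta_j,$$
with $Y_N=0$ and $Y=Y_\emptyset$. Logarithms are natural. The letter $c$ and the constants in $O(\cdot)$ are absolute, except in Section V, where they may depend on the fixed parameters of an example.

### A. WiFi and 3G Throughput

WiFi gives a constant throughput $v>0$. If $S$ is the set of active users who join 3G, then $i\in S$ obtains
$$r_i=\log\Big(1+\frac{X_i}{1+X_{S\setminus i}}\Big)=f(S)-f(S\setminus i),\qquad f(S)=\log(1+X_S).\tag{1}$$
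Let $\kappa(u)=1-e^{-u}$ and $\nu(ds)=e^{-s}ds/s$ on $(0,\infty)$. Frullani's integral, used for fading channels in [13], gives
$$f(S)=\int\Big(1-\prod_{j\in S}\big(1-\kappa(sX_j)\big)\Big)d\nu.\tag{2}$$
Besides (2) and the fact that $r_i$ is the marginal contribution to $f$, our three propositions use only the following properties.

- **(P1)** $\kappa$ is nondecreasing, $0\le\kappa(u)\le\min\{1,u\}$, $\kappa(u)\ge1-e^{-u}$ for $u\ge1$, and $\nu(ds)\le ds/s$.
- **(P2)** The throughputs of all users in $S$, except a strongest one $W$, add up to at most 1. Indeed, each is at most $X_i/(1+X_S-X_W)$.
- **(P3)** For all $S$ and $A$, $f(S)\le f(A)+\log\big(1+\frac{Y_A}{1+X_A}\big)+\log(1+|S|)$. This follows from $X_S\le X_A+|S|Y_A$. The middle term is the marginal contribution of the strongest user outside $A$.

### B. Signaling Schemes

A *scheme* sends each user a private message $m_i$ from a countable alphabet. The joint law of the messages may depend on all demands and channels, and is known to the users. A scheme is *local* if $m_i$ depends only on $h_i$ and on a randomization that is independent across users. The thresholds of [1] form a local scheme.

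A strategy gives the probability that an active user joins 3G after each message. In a *Bayes-Nash equilibrium*, he joins if his conditional expected 3G throughput exceeds $v$, and stays on WiFi if it is below $v$. The utility of the BS is the *load* $\ell=\mathbb E|S|$.

**Definition 1** (Guaranteed load). *The guaranteed load of a scheme is the infimum of $\ell$ over its pure and mixed equilibria. Its supremum over all schemes is $G$, and its supremum over local schemes is $L$.*

**Definition 2** (Benchmark). *Let*
$$R(A)=\mathbb E\log\Big(1+\frac{Y_A}{1+X_A}\Big),\qquad U=\min_{A\subseteq N}\Big\{\beta(A)+\frac{R(A)}{v}\Big\}.$$

One may think of $A$ as a set of users who join blindly, ignoring their messages. They bring a load $\beta(A)$ and leave a throughput $R(A)$ to the best remaining user. Each further unit of load must be paid for with $v$ units of that throughput.

The error terms are expressed through
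$$C=\mathbb E\log(1+Y),\qquad \bar\ell=\frac{C+1}{v},\qquad \Lambda=\log(e+\bar\ell),\qquad \Gamma=\Big(1+\frac1v\Big)\Lambda .$$
Here $C$ is the capacity of the cell under opportunistic scheduling. By (P2), the expected total 3G throughput never exceeds $C+1$. Note that $U$ can be as large as $C/v$, while $\Gamma$ is logarithmic in $C$.

## III. THE ASYMMETRIC CASE

### A. The non-cooperative equilibrium

We first bound what any scheme can guarantee. The potential used below is standard [14], [15]. Using its maximizer against a designer follows [16] and [5].

**Proposition 1.** *Under any scheme, every equilibrium has load at most $\bar\ell$, and there is a pure equilibrium whose load satisfies*
$$\ell\le U+\frac{\log(1+\ell)}{v}.$$
*In particular, $G\le U+\Lambda/v$.*

*Proof:* In equilibrium a user who joins expects at least $v$. Hence $v\ell\le\mathbb E\sum_{i\in S}r_i\le C+1$.

Let $\Phi=\mathbb Ef(S)-v\,\mathbb E|S|$. By (1), a unilateral change of strategy changes $\Phi$ and the deviator's expected utility by the same amount. The pure profiles form a compact product space, on which $\Phi$ is continuous by dominated convergence. So $\Phi$ has a maximizer, and this is an equilibrium.

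Compare it with the profile in which exactly the active members of $A$ join. This gives $\mathbb Ef(S)-v\ell\ge\mathbb Ef(A)-v\beta(A)$. By (P3) and Jensen's inequality, $v\ell\le v\beta(A)+R(A)+\log(1+\ell)$. Now minimize over $A$. ∎

### B. The hierarchical equilibrium

We now construct the local scheme. Write $h_i=Q_i(t_i)$, where $Q_i$ is the nondecreasing quantile function and the rank $t_i$ is uniform on $(0,1)$. The rank is obtained from $h_i$ by randomizing at atoms. Fix $0<\varepsilon\le1/10$, and put $\delta=\varepsilon^2$ and $w=(1+\varepsilon)v$. Note that $ew\le3v$.

1) *Uninformed users.* Choose $B\subseteq N$ maximizing $\mathbb Ef(B)-ew\,\beta(B)$. Its members receive no information. Put $I=N\setminus B$ and $\psi(h)=\mathbb E\log\big(1+\frac{h}{1+X_B}\big)$. Adding a user to $B$ does not improve the objective, so $\mathbb E\psi(h_i)\le ew$ for $i\in I$.

2) *Top intervals.* Let $g=\max_{i\in I}Q_i(1-\delta)$, with $g=0$ if $I$ is empty. Let $\tau$ be the smallest number $\tau\ge g$ with $\sum_{i\in I}\beta_i\mathbb P(h_i>\tau)\le1$. Choose upper intervals $T_i\subseteq(1-\delta,1)$ with $Q_i\ge\tau$ on $T_i$ and $Q_i\le\tau$ elsewhere. Split ties so that the masses $x_i=\beta_i\mathbb P(t_i\in T_i)$ satisfy $\sum_I x_i\le1$, with equality if $\tau>g$.

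3) *Padding.* Put
$$y_i=\beta_i\int_{T_i}\psi(Q_i(t))\,dt\le ew\beta_i,\qquad P_i=\Big(0,\ \frac{(1-\delta)y_i}{ew\beta_i}\Big)\subseteq(0,1-\delta).$$
User $i\in I$ is told "join" if $t_i\in T_i\cup P_i$, and "stay out" otherwise.

For a continuous fading law, the bit only says whether $h_i$ lies between two offsets. It is misleading in a strong sense, since it pools the best channels with the worst. Step 2 is the ALOHA threshold of [12]. Step 3 is the pooling of [2]: it dilutes each invitation until it is worth about $w$.

**Proposition 2.** *For any independent demands and channels as in Section II, every equilibrium of this one-bit local scheme has load*
$$\ell\ \ge\ (1-c\varepsilon)\frac Ue-c\,\varepsilon^{-3}\,\Gamma .$$

The proof is in Appendix A. The users need not obey the scheme. We show instead that whatever load is lost through refused invitations is almost entirely replaced by users who join uninvited. Propositions 1 and 2 together give our main conclusion.

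**Corollary 1.** *Along any sequence of cells with $G/\Gamma\to\infty$,*
$$\Big(\frac1e-o(1)\Big)U\le L\le G\le(1+o(1))\,U .$$

Thus an operator that collects all channels, correlates all messages and uses unlimited signaling gains at most a factor $e+o(1)$ in guaranteed load.

## IV. THE SYMMETRIC CASE

For identical users, the upper bound is asymptotically attained.

**Proposition 3.** *Suppose that all users have the same demand probability $\beta$ and the same fading law. If $0<\varepsilon\le1/2$ and $\beta n\ge8\bar\ell/\varepsilon$, then*
$$G\ \ge\ (1-2\varepsilon)U-c\,\varepsilon^{-2}\Big(\Lambda^2+\frac1v\Big).$$

The proof is in Appendix B. The BS invites the strongest user and attaches a *grade* to the invitation. An invitation of grade $j$ is diluted just enough to remain attractive when $j$ users join blindly. The grades are drawn so that, for each relevant $j$, invitations are refused too rarely for $j$ blind users to break even. This ladder is in the spirit of divide-and-conquer contracts [17], [18]. Here it removes unwanted entrants, whereas there it recruits reluctant ones.

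**Corollary 2.** *Along any sequence of symmetric cells with $\beta n/\bar\ell\to\infty$ and $U/(\Gamma+\Lambda^2)\to\infty$, we have $G/U\to1$.*

## V. ILLUSTRATIONS

In this section all users are active, that is, $\beta_i=1$.

### A. Random blockage

Fix $v$ and $\theta>0$, and let the integer $H$ grow. There are $n=H^3$ users. Each has $h_i=e^H-1$ with probability $p=\theta v/H$, and $h_i=0$ otherwise. Then $C\sim H$ and $\Lambda=O(\log H)$. The minimum defining $U$ is attained at a set of size $j=O(H)$, and for such sets $R(A)=(1-p)^jH+O(1)$. Setting $y=pj$, Corollary 2 gives
$$G\sim U\sim\frac Hv\,\min_{y\ge0}\Big(\frac y\theta+e^{-y}\Big)=\frac Hv\times\begin{cases}1,&\theta\le1,\\ (1+\log\theta)/\theta,&\theta\ge1.\end{cases}$$
Beyond $\theta=1$, better channels *reduce* the guaranteed load, because they encourage blind entry.

**Corollary 3.** *For $\theta\le1$, we have $L/G\to1/e$. Hence the constant in Corollary 1 is optimal.*

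*Proof:* Under a local scheme, users join independently. Let $m$ be the mean number of unblocked users who join. The probability that there is exactly one is at most $me^{p-m}\le e^{p-1}$. If there are several, their total throughput is at most 2. Every equilibrium therefore has $v\ell\le e^{p-1}H+2$. Corollary 1 gives the matching lower bound. ∎

### B. When the base station chooses the equilibrium

Take $v=1$, $n=H^2$ with $H\ge3$, and constant gains $h_i=e^H-1$. With probability $z=(H-2)/n$ the BS invites everybody. Otherwise it invites one user at random. An invited user expects at least $(1-z)H/(H-1-z)\ge1$, and an uninvited one less than $\log2$. Obedience is thus an equilibrium, with load at least $H-2$.

Under a local scheme, the argument of Corollary 3 gives $\ell\le H\ell e^{1-\ell}+2$, so every equilibrium has load $O(\log H)$. No constant factor therefore holds for best equilibria. The large centralized load is fragile, however. Under any scheme there is also an equilibrium in which one fixed user always joins and nobody else does.

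### C. Rayleigh fading

Let the $h_i$ be exponential with arbitrary means, and let $A$ consist of one user with the largest mean. Let $E$ be a unit exponential, and $E^*$ the maximum of $n-1$ independent ones. Then
$$R(A)\le\mathbb E\log(E+E^*)-\mathbb E\log E\le\log(2+\log n)+1 .$$
Proposition 1 gives
$$G\le1+\frac{1+\log(2+\log n)+\log(1+G)}{v}.$$
So the guaranteed load has a bound that depends only on $n$ and $v$. No increase in transmit power can lift it, although the capacity $C$ grows without limit.

### D. Entry into a second-price auction

Consider bidders with independent integrable values $z_i\ge0$. As in [19], each pays an entry cost $v$ before learning his value, and entrants bid truthfully in a second-price auction without reserve. A designer sends messages before entry and wants many entrants. Define $G$ and $L$ as before, and let
$$C=\mathbb E\max_Nz_i,\qquad U=\min_A\Big\{|A|+\frac{C-\mathbb E\max_Az_i}{v}\Big\},\qquad \Lambda_0=\log\Big(e+\frac Cv\Big),$$
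where an empty maximum is zero.

**Corollary 4.** *For $0<\varepsilon\le1/10$,*
$$(1-c\varepsilon)\frac Ue-c\,\varepsilon^{-3}\Lambda_0\le L\le G\le U .$$
*If the values are identically distributed and $n>8C/(\varepsilon v)$, then also $G\ge(1-2\varepsilon)U-c\,\varepsilon^{-2}\Lambda_0^2$.*

*Proof:* Take $h_i=e^{z_i}$, $\kappa(u)=\mathbf 1\{u\ge1\}$ and $\nu(ds)=ds/s$ on $(0,1]$. Then (2) gives $f(S)=\max_Sz_i$, and an entrant's payoff is his marginal contribution. Properties (P1)–(P3) hold, with the logarithmic throughputs in (P3), $R$, $C$ and $\psi$ read as the corresponding marginal contributions. So Propositions 1–3 apply. Multiply all values and $v$ by a factor tending to infinity. This leaves $G$, $L$ and $U$ unchanged, while $1/v\to0$ and $\Lambda\to\Lambda_0$. ∎

## VI. CONCLUSION

For independent channels, and up to lower-order terms, the load that a base station can guarantee through information lies between $U/e$ and $U$. The lower end is reached with one local bit per user. The upper end is reached by graded invitations when users are identical and numerous. The ratio $e$ is the exact asymptotic worst-case price of using local signals. We have not determined whether $U$ is attainable for heterogeneous users, nor the best order of the additive terms. Correlated channels and several competing cells also remain open.

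## APPENDIX

### A. Proof of Proposition 2

Under a local scheme, any strategies define a *local profile* $a=(a_i)$: an active user $i$ joins with probability $a_i(t_i)$, independently of the others. For a function $u:(0,1)\to[0,1]$ attached to user $i$, put
$$|u|=\beta_i\int_0^1u(t)\,dt,\qquad \hat u(s)=\beta_i\int_0^1u(t)\,\kappa(sQ_i(t))\,dt .$$
The function $\hat u$ is nondecreasing and at most $|u|$. We identify sets with their indicators, and write $F_i$ for $\hat u$ when $u\equiv1$. Let $Z=\prod_j(1-\hat a_j)$, and let $Z_{-i}$ omit the factor $i$. By (2) and independence,
$$\ell(a)=\sum_i|a_i|,\qquad V(a):=\mathbb Ef(S)=\int(1-Z)\,d\nu .$$
The expected 3G throughput that $i$ collects by joining according to $u$ is
$$\langle u\rangle_a=\int\hat u\,Z_{-i}\,d\nu .$$
Finally, $\eta(z)=z(1+\log(1/z))$ increases from 0 to 1 on $[0,1]$.

We need two auxiliary lemmas.

**Lemma 1.** *If $\ell(a)\le\bar\ell+1$, then $\nu\{Z\le e^{-2\Lambda}\}\le2ve^{2\Lambda}$, and for every Borel set $\mathcal E$,*
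$$\int_{\mathcal E}\eta(Z)\,d\nu\le3\Lambda\Big(\int_{\mathcal E}Z\,d\nu+2v\Big).$$

*Proof:* By (P3) with $A=\emptyset$, $V(a)\le C+\Lambda\le v\bar\ell\Lambda\le ve^{2\Lambda}$. The first claim follows because $1-Z\ge1/2$ on the set in question. On that set $\eta(Z)\le3\Lambda e^{-2\Lambda}$, and elsewhere $\eta(Z)\le3\Lambda Z$. ∎

The next lemma is the approximate concavity of $V$. Its right-hand side is essentially the first-order expansion at $a$, with the loss from each user's withdrawal capped at $3v$.

**Lemma 2.** *Let $0<\delta\le1/2$, and let $a,a'$ be local profiles with $\ell(a)\le\bar\ell+1$. Put $u_i=(a_i'-a_i)^+$ and $d_i=(a_i-a_i')^+$. If $\langle u_i\rangle_a\le3v$ for all $i$, then for every Borel set $\mathcal E$,*
$$V(a')-V(a)\le\frac1{1-\delta}\sum_i\int_{\mathcal E^c}\hat u_iZ_{-i}\,d\nu-(1-\delta)\sum_i\min\{3v,\langle d_i\rangle_a\}+\int_{\mathcal E}\eta(Z)\,d\nu+\frac{26v\Lambda}{\delta},$$
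*where $Z$ refers to $a$.*

*Proof:* Let $Z'$ refer to $a'$, so that $V(a')-V(a)=\int(Z-Z')\,d\nu$.

On the interval $\{Z>0\}$, define $p_i=\hat u_i/(1-\hat a_i)\in[0,1]$. These functions are nondecreasing, so the sets $\{p_i>\delta\}$ are nested. Their union $\mathcal E_0$ is therefore one of them. Since $p_iZ=\hat u_iZ_{-i}$, the hypothesis gives $\int_{\mathcal E_0}Z\,d\nu\le3v/\delta$. By Lemma 1,
$$\int_{\mathcal E_0}\eta(Z)\,d\nu\le12v\Lambda/\delta.\tag{3}$$

Suppose that $Z>0$ and $s\notin\mathcal E\cup\mathcal E_0$. We have $1-\hat a_i'=(1-\hat a_i)(1-p_i)+\hat d_i$ and $(1-\hat a_i)(1-p_i)\le1-\hat d_i$. Hence
$$1-\hat a_i'\ge\frac{(1-\hat a_i)(1-p_i)}{1-\hat d_i}\ge(1-\hat a_i)(1-p_i)e^{\hat d_i}.$$
Multiply over $i$, and use $1-x\le-\log x$ and $-\log(1-p_i)\le p_i/(1-\delta)$. This gives
$$Z-Z'\le\frac1{1-\delta}\sum_i\hat u_iZ_{-i}-Z\sum_i\hat d_i.\tag{4}$$
On $\mathcal E\cup\mathcal E_0$ we use instead $\sum_i\hat d_i\le\sum_i\hat a_i\le\log(1/Z)$, which gives
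$$Z-Z'\le Z\le\eta(Z)-Z\sum_i\hat d_i.\tag{5}$$
Both (4) and (5) are trivial where $Z=0$.

It remains to bound $\int Z\sum_i\hat d_i\,d\nu$ from below. Call $s$ *crowded* if at least $4\Lambda/\delta$ users have $\hat a_j(s)>\delta$. At such a point,
$$Z\le\prod_j(1-\hat a_j/2)\le e^{-2\Lambda},\qquad\sum_i\hat a_iZ_{-i}\le2\prod_j(1-\hat a_j/2)\le2e^{-2\Lambda}.$$
The second bound is $\mathbb P(\xi=1)\le2\,\mathbb E2^{-\xi}$ for a sum $\xi$ of independent Bernoulli variables with means $\hat a_j$. By Lemma 1, the crowded points contribute at most $4v$ to $\sum_i\langle d_i\rangle_a$.

Let $N_0$ be the set of users with $\hat a_i(s)>\delta$ at some uncrowded $s$. The sets $\{i:\hat a_i(s)>\delta\}$ grow with $s$, so $|N_0|<4\Lambda/\delta$. For $i\notin N_0$ and uncrowded $s$, we have $Z\ge(1-\delta)Z_{-i}$. Therefore
$$\int Z\sum_i\hat d_i\,d\nu\ge(1-\delta)\sum_{i\notin N_0}\langle d_i\rangle_a-4v\ge(1-\delta)\sum_i\min\{3v,\langle d_i\rangle_a\}-\frac{14v\Lambda}{\delta}.$$
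Integrating (4) and (5), and using (3), proves the lemma. ∎

We can now prove the proposition.

*Proof:* Let $a^*$ be the obedient profile: $a^*_j=1$ for $j\in B$, and $a_i^*=T_i\cup P_i$ for $i\in I$. Let $a^0$ be the same profile without the padding $P_i$, and let $Z^0$ refer to $a^0$. Let $O_i$ be the complement of $T_i\cup P_i$. Then $Q_i\le g$ on $P_i$ and $Q_i\le\tau$ on $O_i$.

*Step 1: the obedient load.* Put $Z_A=\prod_{j\in A}(1-F_j)$, so that $\psi(h)=\int\kappa(sh)Z_B\,d\nu$ and $y_i=\int\hat T_iZ_B\,d\nu$. The optimality of $B$ gives
$$\int F_jZ_{B\setminus j}\,d\nu\ge ew\beta_j\quad(j\in B),\qquad\int F_iZ_B\,d\nu\le ew\beta_i\quad(i\in I).\tag{6}$$
Summing the first inequality and using (P2) gives $\beta(B)\le\bar\ell$, so $\ell(a^0)\le\bar\ell+1$. The second, applied to a user attaining $g$, gives
$$\psi(g)\le3v/\delta.\tag{7}$$
As in prophet inequalities [20], we bound a maximum by a threshold plus the excesses over it:
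$$\psi(Y_B)\le\psi(\tau)+\sum_{i\in I}b_i\mathbf 1\{t_i\in T_i\}\big(\psi(h_i)-\psi(\tau)\big).$$
Taking expectations, $R(B)\le\sum_Iy_i+(1-\sum_Ix_i)\psi(\tau)$. The last term vanishes unless $\tau=g$. By (7), and since $(1-\delta)/w=(1-\varepsilon)/v$,
$$\ell(a^*)\ge\beta(B)+\frac{1-\delta}{ew}\sum_Iy_i\ge(1-\varepsilon)\frac Ue-\frac2\delta.\tag{8}$$

Since $x_i\le\delta$ and $\sum_Ix_i\le1$, we have for every $s$
$$\prod_{i\in I}(1-\hat T_i)\ge e^{-1/(1-\delta)}\ge(1-2\delta)/e.\tag{9}$$
Thus the users in $I$ collect at least $(1-2\delta)\sum_Iy_i/e$ under $a^0$. This is at most $C+1$, and $(1-2\delta)w\ge v$, so
$$\sum_I|P_i|\le\bar\ell.\tag{10}$$

*Step 2: expansion at an equilibrium.* Let $a$ be any equilibrium. It has the form $a_i=(1-\alpha_i)a_i^*+\gamma_iO_i$, where the last term is absent for $i\in B$. Put
$$D=\sum_i\alpha_i|a_i^*|,\qquad K=\sum_I\gamma_i|O_i|,\qquad\text{so that}\quad\ell(a)=\ell(a^*)-D+K .$$
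By Proposition 1, $K\le\ell(a)\le\bar\ell$. The equilibrium conditions give
$$\langle\alpha_ia_i^*\rangle_a\le v\alpha_i|a_i^*|,\qquad\langle\gamma_iO_i\rangle_a\ge v\gamma_i|O_i| .$$
Apply Lemma 2 from $a$ to $a^*$, with $\mathcal E=\emptyset$. Since $V(a^0)\le V(a^*)$,
$$V(a^0)-V(a)\le\frac{vD}{1-\delta}-(1-\delta)vK+\frac{26v\Lambda}\delta.\tag{11}$$

*Step 3: expansion at $a^0$.* We now apply Lemma 2 from $a^0$ to $a$. Here $d_i=\alpha_ia_i^0$, while $u_j=0$ on $B$ and $u_i=(1-\alpha_i)P_i+\gamma_iO_i$ on $I$. For $i\in I$ we have $Z^0_{-i}\le Z_B$, so (6) gives $\langle u_i\rangle_{a^0}\le3v$, as required. Take
$$M=e^\Lambda/\delta,\qquad\mathcal E=\{s:1/M\le s\tau\le M\}\cup\{s:sg\ge1/M\}.$$
We bound the three main terms of the lemma in turn.

*(a) Withdrawals.* By (6) and (9),
$$\langle d_j\rangle_{a^0}\ge(1-2\delta)w\alpha_j\beta_j\quad(j\in B),$$
$$\langle d_i\rangle_{a^0}\ge(1-2\delta)\alpha_iy_i/e\ge(1-2\delta)w\alpha_i(|a_i^*|-x_i)\quad(i\in I).$$
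Each of these lower bounds is at most $3v$. Hence
$$\sum_i\min\{3v,\langle d_i\rangle_{a^0}\}\ge(1-2\delta)w(D-1).$$

*(b) The set $\mathcal E$.* The bands $\{1/M\le s\tau\le M\}$ and $\{1/M\le sg\le1\}$ have total $\nu$-measure at most $3\log M\le3\Lambda/\delta$, and $\eta\le1$. On $\{sg>1\}$ we have $\kappa(sg)\ge1/2$. By (7), the integral of $Z^0$ over that set is at most $2\psi(g)\le6v/\delta$. Lemma 1 now gives
$$\int_{\mathcal E}\eta(Z^0)\,d\nu=O\big((1+v)\Lambda/\delta\big).$$

*(c) Additions on $\mathcal E^c$.* On this set $sg<1/M$, and $\hat P_i(s)\le|P_i|sg$. By (P1) and (10), the padding contributes at most $\bar\ell/M\le1$. Likewise $\hat O_i(s)\le|O_i|s\tau$, so the terms $\gamma_iO_i$ contribute at most $K/M\le1$ on $\{s\tau<1/M\}$.

At the remaining points $s\tau>M$ and $sg<1/M$. Then $\tau>g$, so $\sum_Ix_j=1$. Also $\hat T_j\ge(1-e^{-M})x_j\ge(1-\delta)x_j$. Therefore
$$Z^0_{-i}\le Z_B\,e^{-(1-\delta)^2}\le e^{2\delta-1}Z_B\qquad(i\in I).$$
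By (6),
$$\int\hat O_iZ_B\,d\nu\le ew\beta_i-y_i\le ew(\beta_i-|P_i|)=ew(|O_i|+x_i).$$
These points thus contribute at most $e^{2\delta}w(K+1)$.

Inserting (a)–(c) into Lemma 2 gives
$$V(a)-V(a^0)\le w(K-D)+O\big(\delta v(D+K)\big)+O\big((1+v)\Lambda/\delta\big).\tag{12}$$

*Step 4: conclusion.* Add (11) and (12), and divide by $w-v=\varepsilon v$. Since $\delta=\varepsilon^2$,
$$D-K\le O\big(\varepsilon(D+K)\big)+O(\varepsilon^{-3}\Gamma).$$
If $D\le K$, then $\ell(a)\ge\ell(a^*)$. Otherwise $D+K\le2\ell(a^*)$. In both cases
$$\ell(a)\ge(1-O(\varepsilon))\,\ell(a^*)-O(\varepsilon^{-3}\Gamma),$$
and (8) completes the proof. ∎

### B. Proof of Proposition 3

*Proof:* Let $F(s)=\mathbb E\kappa(sX_1)\le\beta$ and $\omega(s)=\mathbb E\kappa(sY)$, so that $\int\omega\,d\nu=C$. For integers $j\ge0$, define
$$\rho(j)=\int\omega(1-F)^j\,d\nu,\qquad\Delta_j=\rho(j)-\rho(j+1)=\int\omega F(1-F)^j\,d\nu .$$
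Both sequences are nonincreasing. They tend to zero because $\omega=0$ wherever $F=0$. Since $R(A)\le\rho(|A|)$ and $U\le\beta n$,
$$U\le\beta j+\rho(j)/v\qquad\text{for all }j\ge0.\tag{13}$$
Put
$$\lambda=\Lambda+\log\frac{24}\varepsilon,\qquad k_0=\Big\lceil\frac{15\lambda^2+2(1+1/v)}{\varepsilon\beta}\Big\rceil,\qquad k_1=\min\{j:\rho(j)\le2v\}.$$
Then $\beta k_0=O(\varepsilon^{-2}(\Lambda^2+1/v))$, and $U\le\beta k_1+2$ by (13). If $k_1\le k_0$ the claim is trivial, so assume that $k_1>k_0$.

*Step 1: the scheme.* Let $J_0\ge k_0$ be a random integer with
$$\mathbb P(J_0\le j)=\min\{1,(1-\varepsilon)\beta v/\Delta_j\}\qquad(j\ge k_0),$$
where the right side is 1 if $\Delta_j=0$. Let $k^*$ be its largest value. Summation by parts and (13) give
$$\mathbb E\rho(J_0)=\rho(k^*)+(1-\varepsilon)\beta v(k^*-k_0)\ge(1-\varepsilon)v(U-\beta k_0).$$
The grade is $J=\min\{J_0,k_1-1\}$. It satisfies
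$$\mathbb E\rho(J)\ge(1-\varepsilon)v(U-\beta k_0),\qquad\mathbb P(J\le j)\,\Delta_j\le(1-\varepsilon)\beta v\quad(k_0\le j<k_1-1).\tag{14}$$
For $k_0\le j<k_1$, put $q_j=\mathbb P(J=j)$ and $\pi_j=(1-\varepsilon)\rho(j)/v-1\in[0,C/v]$.

Represent the $X_i$ as a common nondecreasing function of independent uniform ranks, and let $W$ be the user of highest rank. Then $X_W=Y$, and $W$ is uniform and independent of $Y$. Independently of the state, the BS draws one of the following types of slot.

- *Regular, of grade $j$*, with probability $(1-\varepsilon)q_j$. User $W$ receives $j$ and all others receive 0.
- *Decoy, of grade $j$*, with probability $q_j\pi_j/(\beta n)$. All users receive $j$.
- With the remaining probability, all users receive a dummy symbol.

The decoys have total probability at most $C/(v\beta n)\le\varepsilon$, so the scheme is well defined.

Fix an equilibrium. Let $\gamma_i$ be the probability that an active user $i$ joins on message 0, and put $k=\sum_i\gamma_i$. Let $A$ contain each $i$ with probability $\gamma_i$, independently of everything else.

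*Step 2: every invitation of grade $j\ge k$ is accepted.* Let $q_j>0$. The probability that $i$ is active and receives $j$ is at most
$$\frac{q_j(1-\varepsilon+\pi_j)}n<\frac{(1-\varepsilon)q_j\rho(j)}{nv}.$$
Given $W=i$, the variable $X_i$ has the law of $Y$. Given also the rank of $i$, the other $X_l$ are independent and stochastically smaller than under the prior. Counting regular slots only, the expected throughput that $i$ collects by accepting $j$ is therefore at least
$$\frac{(1-\varepsilon)q_j}n\int\omega\prod_{l\ne i}(1-\gamma_lF)\,d\nu\ge\frac{(1-\varepsilon)q_j\rho(j)}n .$$
Here we used $1-\gamma F\ge(1-F)^\gamma$ and $k\le j$. His conditional expected throughput thus exceeds $v$, and he accepts.

*Step 3: the range $k_0<k\le k_1-1$ is impossible.* Suppose that $k$ is in this range, and put $j=\lceil k\rceil-1$. Then $k_0\le j<k_1-1$ and $j<k$.

In a regular slot, the users who join on message 0 are the active members of $A\setminus W$. Their expected number is at least $\beta k-1$. If $W$ joins, their total throughput is at most 1 by (P2). If $W$ is inactive, it is zero. If $W$ is active and refuses, then $J\le j$ by Step 2. By (2), his absence raises their total throughput by
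$$\Theta=\int\kappa(sY)\sum_{i\in A\setminus W}\kappa(sX_i)\prod_{l\in A\setminus\{i,W\}}\big(1-\kappa(sX_l)\big)\,d\nu .$$
Users join on message 0 only if they expect at least $v$, and $J$ is independent of $\Theta$. Hence
$$v(\beta k-1)\le1+\mathbb P(J\le j)\,\mathbb E\Theta.\tag{15}$$

The sum inside $\Theta$ is at most 1. So the event $W\in A$ contributes at most $kC/n\le k\varepsilon\beta v/8$ to $\mathbb E\Theta$. On the event $W\notin A$ we have $Y=Y_A$, and $Y_A$ is independent of $(X_i)_{i\in A}$ given $A$. Dropping the indicator of this event, its contribution is at most
$$\int\omega\sum_i\gamma_iF\prod_{l\ne i}(1-\gamma_lF)\,d\nu\le k\int\omega Fe^{-(k-1)F}\,d\nu .$$
Where $kF\le\lambda$, the bound $k\ge15\lambda^2/\varepsilon$ gives $F\le1/2$ and
$$e^{-(k-1)F}\le(1-F)^ke^{F+2kF^2}\le(1-F)^je^{3\lambda^2/k}\le(1+\varepsilon/4)(1-F)^j .$$
Where $kF>\lambda$, we have $Fe^{-(k-1)F}\le\beta e^{1-\lambda}$, and $\beta Ce^{1-\lambda}\le\varepsilon\beta v/8$. Altogether,
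$$\mathbb E\Theta\le k\big[(1+\varepsilon/4)\Delta_j+\varepsilon\beta v/4\big].$$
By (14) and (15), $v(\beta k-1)\le1+(1-\varepsilon/2)\beta vk$. Thus $\beta k\le2(1+1/v)/\varepsilon\le\beta k_0$, a contradiction.

*Step 4: conclusion.* If $k\le k_0$, every invitation is accepted by Step 2. By (14), the decoys alone give
$$\ell\ge\sum_jq_j\pi_j\ge(1-\varepsilon)^2(U-\beta k_0)-1 .$$
If $k>k_1-1$, the regular slots alone give $\ell\ge(1-\varepsilon)(\beta k-1)\ge(1-\varepsilon)(U-4)$. In both cases $\ell\ge(1-2\varepsilon)U-\beta k_0-4$. ∎
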